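# Solving Semialgebraic Convex Programs by Prices: Oracle Bounds Polylogarithmic in the Number of Digits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Lagrangian decomposition of convex programs whose subproblems may be unbounded. The dual function then takes infinite values, and its domain may have empty interior. The program is accessible only through Knobloch's oracle. We assume that this oracle is well defined and that a Lagrange multiplier exists. We count oracle calls in exact real arithmetic, and computation between calls is free.

For semialgebraic programs of known description size $N$ with $L$-bit integer coefficients, a randomized method finds an exact dual solution, and a primal solution of any prescribed accuracy, with $N^{O(1)}(\log L)^2$ calls. The dual domain need not have an interior point. The same method minimizes a bounded semialgebraic convex function of size $N$ with arbitrary real coefficients over a box. It reaches relative accuracy $\varepsilon$ with $N^{O(1)}(\log\log(1/\varepsilon))^2$ subgradient calls, without smoothness or growth conditions.

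We show that $\Omega(\log L)$ and $\Omega(\log\log(1/\varepsilon))$ calls, respectively, are necessary even for bounded $N$. Without semialgebraicity, no method is guaranteed to query any point of the dual domain.

**MSC:** 90C25, 90C06, 90C60, 14P10

**Keywords:** decomposition methods, cutting-plane methods, oracle complexity, semialgebraic functions, domain cuts.

## 1 Problem Formulation and Assumptions

Let $f$ and the components of $g=(g_1,\dots,g_m)^\top$ and of $h$ be differentiable convex functions on $\mathbb R^n$. Our problem is

$$(P)\qquad f^*=\inf\{f(x): g(x)\le 0,\ x\in X\},\qquad X=\{x: h(x)\le 0\}.$$

The constraints $g(x)\le0$ are the coupling constraints. A coordinator announces prices for them and observes the response. The coordinator knows the dimensions of $(P)$, but not its coefficients.

A set has *size* $N$ if it is the projection, onto the leading coordinates, of the real solution set of $N$ quadratic equations in $N$ variables. It has *bit length* $L$ if the coefficients of these equations are integers of absolute value below $2^L$. The size and bit length of $(P)$ are those of the graph of $(f,g,h)$.

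Every semialgebraic set has finite size, as one sees by introducing auxiliary variables. A set with a linear, second-order cone or semidefinite representation has size polynomial in the dimensions of that representation. Throughout, $N,L\ge2$, and $\log$ denotes the binary logarithm.

## 2 The Dual Approach and the Main Results

For $\lambda\ge0$ put

$$\mathcal L(x,\lambda)=f(x)+\langle\lambda,g(x)\rangle,\qquad \varphi(\lambda)=\inf_{x\in X}\mathcal L(x,\lambda),\qquad \psi=-\varphi .$$

The dual problem $(D)$ is to minimize $\psi$ over $\lambda\ge0$. Let $\operatorname{dom}\varphi=\{\lambda\ge0:\varphi(\lambda)>-\infty\}$. To recognize this set, Knobloch [13] introduced the function

$$\eta(\lambda)=\inf_{x\in\mathbb R^n,\ \mu\ge0}\|\nabla f(x)+G(x)^\top\lambda+H(x)^\top\mu\|^2,\tag{1}$$

where $G$ and $H$ are the Jacobians of $g$ and $h$.

**Assumption 1**

- (a) *The value $f^*$ is finite and equals $\varphi(\lambda)$ for some $\lambda\ge0$.*
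- (b) *The function $\eta$ is convex on $\mathbb R^m$. For $\lambda\ge0$ the infimum (1) is attained, and it is zero exactly when $\lambda\in\operatorname{dom}\varphi$.*
- (c) *For $\lambda\in\operatorname{dom}\varphi$ the infimum defining $\varphi(\lambda)$ is attained.*

These properties hold under the hypotheses of [13, Section 4.4]. In particular, they hold for all solvable convex quadratic programs.

We use the oracle of [13, Algorithm 13]. Given $\lambda\ge0$, it answers as follows.

- If $\eta(\lambda)>0$, it returns $\eta(\lambda)$ and $\nabla\eta(\lambda)$. The resulting linearization of $\eta$ is a *domain cut*.
- Otherwise it finds a minimizer $x$ of $\mathcal L(\cdot,\lambda)$ on $X$ and returns $\psi(\lambda)$ and $-g(x)$. The affine function $-\mathcal L(x,\cdot)$ is an *optimality cut*.

In [13] this oracle drives a level method [14, 3]. Its convergence requires a bound on a multiplier, bounded subgradients and $\operatorname{int}\operatorname{dom}\varphi\ne\emptyset$. The last condition can fail, and its removal is deferred there. Our first theorem needs none of the three.

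**Theorem 2** *Let $(P)$ satisfy Assumption 1 and have size $N$ and bit length $L$. Given $N$, $L$ and $\varepsilon>0$, a randomized method makes at most*

$$N^{O(1)}(\log L)^2$$

*oracle calls, independently of $\varepsilon$. With probability at least $2/3$ it returns*

- (a) *the value $f^*$ and an exact solution of $(D)$;*
- (b) *weights that combine points and directions computed by the oracle into a point $x^\varepsilon\in X$ with $g_i(x^\varepsilon)\le\varepsilon$ for all $i$ and $f(x^\varepsilon)\le f^*+\varepsilon$.*

The underlying method also works with real coefficients.

**Theorem 3** *Let $\psi$ be a convex function on a box, with $|\psi|\le V$, given by an oracle for values and subgradients. Suppose that its epigraph has size $N$, or that $-\psi$ is the restriction of the dual function of a program of size $N$. The coefficients may be arbitrary real numbers.*

*Given the box, $V$, $N$ and $0<\varepsilon\le V/4$, a randomized method finds an $\varepsilon$-minimizer with probability at least $2/3$ using*

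$$N^{O(1)}\bigl(\log\log(V/\varepsilon)\bigr)^2$$

*oracle calls.*

The third result shows how far these statements can be improved.

**Theorem 4**

- (a) *Even for $m=1$ and $N$ bounded by an absolute constant, the tasks of Theorems 2(a) and 3 require $\Omega(\log L)$ and $\Omega(\log\log(V/\varepsilon))$ calls, respectively.*
- (b) *For every randomized method there is a program with $m=1$ and $n=2$, satisfying Assumption 1, on which the method almost surely never queries a point of $\operatorname{dom}\varphi$.*
- (c) *There is a deterministic method that queries an exact solution of $(D)$ after finitely many calls, on every semialgebraic program with real coefficients that satisfies Assumption 1. No bound or stopping rule is asserted here.*

**Remarks**

- The model is that of information-based complexity [17]. Our computations between calls are not efficient. The bounds improve on the classical ones when $L$ or $\log(V/\varepsilon)$ is large compared with $N$. The gap between the logarithm and its square remains open.
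- For general convex functions on a box, the complexity is $\Theta(m\log(V/\varepsilon))$ [17]. Rational polyhedra without interior can be handled with a number of calls polynomial in the bit length [9]. Dadush, Végh and Zambelli [7] replace the bit length by the logarithm of a condition number. Theorem 2 is not restricted to polyhedra and depends only polylogarithmically on the bit length.
- Superlinear convergence for nonsmooth functions is known locally, under nondegeneracy or sharpness assumptions [15, 6]. Global linear rates are known for piecewise smooth functions with quadratic growth [20]. Renegar [18] obtains a $\log\log(1/\varepsilon)$ dependence when the coefficients are given. We know of no earlier global bound like Theorem 3 when they are hidden behind an oracle.

## 3 Algorithm of the Cap Method

Both upper bounds reduce to minimizing the last coordinate $z_d$ over a convex body $C\subset\mathbb R^d$. Let $t_{\min}$ and $t_{\max}$ be the extreme values of $z_d$ on $C$. The *cap* of level $t$ is

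$$C_t=\{z\in C:z_d\le t\}.$$

A *depth function* of $C$ is a function $v:\mathbb R^d\to[0,\infty)$ that vanishes exactly on $C$ and has the following property. Outside $C$ and a closed null set, $v$ is continuously differentiable and

$$v(z)+\langle\nabla v(z),z'-z\rangle\le0\qquad\text{for all }z'\in C.\tag{2}$$

A call at $z$ returns $v(z)$. If $z\notin C$, it also returns a cut that strictly separates $z$ from $C$.

A *$(p,D)$-family* is a list of at most $D$ real polynomials $Q_i(a,z,s)$ of degree at most $D$, where $a$ has $p$ components and $D\ge2$. We say that $v$ *belongs* to the family if, for some $i$ and some $a\in\mathbb R^p$,

$$Q_i(a,\cdot,\cdot)\not\equiv0\qquad\text{and}\qquad Q_i(a,z,v(z))=0\ \text{ for all }z.\tag{3}$$

Let $B$ be the Euclidean unit ball, and put $\varrho=2d^2$ and $\kappa=(8\varrho)^d$. Ellipsoids are always dilated about their centers. An ellipsoid $E$ is a *rounding* of $K$ if $E\subset K\subset\varrho E$.

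A *frame* is a map $A(\xi)=c+T\xi$, where $T$ is upper triangular with positive diagonal. Every full-dimensional ellipsoid equals $A(B)$ for a unique frame $A$. Changing coordinates by a frame preserves caps and depth functions, and it leaves $p$ and $D$ unchanged.

We use two standard tools.

**Lemma 5** *Let $K$ be a compact convex subset of a known ellipsoid $E_0\subset\mathbb R^d$, given by a separation oracle.*

- (a) *With $\operatorname{poly}(d,b)$ calls, the shallow-cut ellipsoid method either establishes $\operatorname{vol}K<2^{-b}\operatorname{vol}E_0$ or finds a rounding $E$ of $K$. In the latter case, $\varrho E$ contains every point of $E_0$ that satisfies the cuts received* [9].
- (b) *Given a rounding, $\operatorname{poly}(d,1/\delta)$ calls produce a sample within total variation $\delta$ of the uniform distribution on $K$. With $\operatorname{poly}(d)\log(1/\delta)$ calls, one estimates $\operatorname{vol}K$ within a factor $1.1$, with error probability $\delta$* [8, 12].

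The method maintains a nonzero polynomial $F(z,s)$ as a guess at an equation for the graph of $v$. A *witness* is a point $z\notin C$ with $F(z,v(z))\ne0$.

For a cap $K$ with a rounding, let $K^+$ be the dilation of $K$ by $1+1/d$ about the center of the rounding. We call $K$ *explained* if, for some rounding, the witnesses in $K^+$ have volume at most $\beta\operatorname{vol}K$. The number $\beta=1/\operatorname{poly}(d)$ is fixed in Lemma 9.

Near an unexplained cap, sampling finds a witness. The main step is to show that an explained cap can be located directly, without passing through all the larger caps. Fix an integer $M\ge2$ and put $\omega_i=\kappa^{-3i}\operatorname{vol}B$ for $0\le i\le M$.

**Proposition 6** *Let $B\subset C\subset\varrho B$, and let $F$ be squarefree of degree at most $\Delta\ge2$. For $\omega\in\{\omega_1,\dots,\omega_M\}$ there is a procedure $\mathrm{Test}(\omega)$ that uses $\operatorname{poly}(d)\log(\Delta M)$ calls and at most one volume estimate. If the estimate is accurate, the following hold.*

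- (a) *When the test succeeds, it returns a cap of volume in $[\omega/\kappa^2,3\omega]$, together with a rounding.*
- (b) *If some cap of volume in $[\omega,2\omega]$ is explained, the test succeeds.*

We prove this in Section 4.

**Algorithm 7 (Cap Method)**

(0.) *Round $C$ and change coordinates so that $B\subset C\subset\varrho B$. Start with no recorded witnesses.*

(1.) *For each $i$, form the variety of all $a\in\mathbb C^p$ with $Q_i(a,z,v(z))=0$ at all recorded witnesses $z$. Call an irreducible component $W$ live if it contains a point $a_W$ with $Q_i(a_W,\cdot,\cdot)\not\equiv0$, and choose such a point. Let $F$ be the squarefree part of the real polynomial*

$$\prod_i\ \prod_{W\text{ live}}|Q_i(a_W,z,s)|^2 .$$

(2.) *Run $\mathrm{Test}(\omega_M)$. If it succeeds, return its output and* **STOP**.

(3.) *Count index $0$ as a success, with cap $C$. By bisection, find an index $i$ with success at $\omega_i$ and failure at $\omega_{i+1}$.*

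(4.) *Inside the cap of index $i$, find a cap $K$ of volume in $[\omega_{i+1},2\omega_{i+1}]$ and round it. Sample $K^+$ until a witness appears. Record it and return to step (1.).*

**Theorem 8** *Let the depth function of $C$ belong to a known $(p,D)$-family. Suppose an ellipsoid containing $C$, of volume at most $2^b\operatorname{vol}C$, is known. With probability at least $0.9$, Algorithm 7 returns a level $t$ with*

$$0<t-t_{\min}\le2^{-M}(t_{\max}-t_{\min})$$

*and a rounding of $C_t$, using $\operatorname{poly}(d,b,p,\log D)(\log M)^2$ calls.*

*Proof.*
At a new witness $z$, the polynomial $Q_i(\cdot,z,v(z))$ is nonzero at every chosen point $a_W$. Each new live component is therefore a proper subvariety of an old live component, and the largest dimension of a live component decreases. By (3), some component always remains live. Hence at most $p$ witnesses are recorded. This use of dimension is the one behind Sontag's identification theorem [19].

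By Bézout's inequality [10], there are at most $D^{p+1}$ components in total. We may thus take $\Delta=2D^{p+2}$.

Suppose that all volume estimates are accurate. The bisection in step (3.) keeps one successful and one unsuccessful index, so it needs no monotonicity. It uses $O(\log M)$ tests.

The cap of index $i$ has volume between $\kappa\omega_{i+1}$ and $\kappa^4\omega_{i+1}$. In the coordinates of its frame, the target volume is at least $2^{-\operatorname{poly}(d)}$. In these coordinates the volume of a subcap is $2^{\operatorname{poly}(d)}$-Lipschitz in its level. Bisect the level using Lemma 5, and stop at the first estimate in $[1.2\omega_{i+1},1.8\omega_{i+1}]$. This finds $K$ in $\operatorname{poly}(d)$ steps.

Since $\mathrm{Test}(\omega_{i+1})$ failed, $K$ is not explained. As $\operatorname{vol}K^+\le e\operatorname{vol}K$, a sample within total variation $\beta/6$ of uniform is a witness with probability at least $\beta/6$.

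There are at most $p+1$ rounds. Making the total error probability at most $0.1$ multiplies the cost of each estimate and each witness search by $O(\log(2+dp\log M))$. This gives the stated number of calls.

At termination, $0<\operatorname{vol}C_t\le3\omega_M\le2^{-dM}\operatorname{vol}C$. The cap $C_t$ contains a homothetic copy of $C$ with ratio $(t-t_{\min})/(t_{\max}-t_{\min})$. This proves the bound on $t$. ■

## 4 Realization of the Test

### 4.1 Translations and Shears

Let $\mathcal Y$ be the space of maps $Y(\xi)=b+\Gamma\xi$, where $b\in\mathbb R^d$ and $\Gamma$ is strictly upper triangular. It has dimension $k=d(d+1)/2$. We give it the Euclidean norm of the entries and put $\sigma=1/(8d\varrho)$.

**Lemma 9** *There is $\beta=1/\operatorname{poly}(d)$ with the following property. Let $K$ be a convex body with $B\subset K\subset\varrho B$, and let $Y\in\mathcal Y$ have norm $\sigma$. Then the set*

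$$\{\zeta\notin K:\ \zeta-Y(\zeta)\in K\}$$

*lies in $(1+1/d)K$ and has volume at least $3\beta\operatorname{vol}K$.*

*Proof.*
If $\zeta-Y(\zeta)\in K$, then $\|\zeta\|\le2\varrho$ and $\|Y(\zeta)\|\le1/d$. This proves the inclusion.

The map $\mathrm{id}-Y$ preserves volume. The volume in question is therefore $\theta\operatorname{vol}K$, where $\theta$ is the total variation distance between the uniform distributions on $K$ and $(\mathrm{id}-Y)K$. Both bodies lie in $2\varrho B$. Hence their means and covariance matrices differ by at most $\theta\operatorname{poly}(d)$.

Let $\bar\zeta$ and $\Sigma$ be the mean and covariance of $K$. By [11, Theorem 4.1], $K\subset\bar\zeta+(d+1)\Sigma^{1/2}B$. The eigenvalues of $\Sigma$ thus lie in $[(d+1)^{-2},\varrho^2]$.

Write $\Sigma=TT^\top$ with $T$ upper triangular, and put $\Gamma'=T^{-1}\Gamma T$. This matrix is strictly upper triangular. In the Frobenius norm,

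$$\frac{\|\Gamma\|}{2d\varrho}\le\|\Gamma'\|\le\frac14 .$$

The difference of the covariance matrices is $T(\Gamma'\Gamma'^\top-\Gamma'-\Gamma'^\top)T^\top$. Its middle factor has norm at least $\sqrt2\|\Gamma'\|-\|\Gamma'\|^2\ge\|\Gamma'\|$. It follows that $\|\Gamma\|\le\theta\operatorname{poly}(d)$.

The means differ by $b+\Gamma\bar\zeta$, so also $\|b\|\le\theta\operatorname{poly}(d)$. Since $\|Y\|=\sigma$, we obtain $\theta\ge1/\operatorname{poly}(d)$. ■

### 4.2 A Measure on Frames

Specifying the position of a small cap can take a number of bits proportional to $M$. The next lemma reduces this to $\operatorname{poly}(d)\log(\Delta M)$ for explained caps. The polylogarithmic coverings of semialgebraic sets in [4] are related in spirit, but our argument does not use them.

**Lemma 10** *In the setting of Proposition 6, there is a measure $\nu$ on the frames of determinant at least $\omega/\kappa$, depending only on $F$, $\Delta$, $d$ and $\omega$, with two properties.*

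- (a) *Its total mass is at most $(\Delta M)^{\operatorname{poly}(d)}$.*
- (b) *If $K$ is an explained cap of volume at least $\omega$, then $\nu\{A:A(B)\subset K\}\ge2^{-\operatorname{poly}(d)}$.*

*Proof.*
*Step 1: the range of the depth.* Write $F(z,s)=\sum_iF_i(z)s^i$, omitting zero coefficients. Let $\|F_i\|$ be the maximum of $|F_i|$ on $3\varrho B$. For $0<\theta<1$, the inequality of Brudnyi and Ganzburg [5] gives

$$\operatorname{vol}\{z\in3\varrho B:|F_i(z)|\le\theta\|F_i\|\}\le4d\,\theta^{1/\Delta}\operatorname{vol}(3\varrho B).$$

Choose $\theta$ so that the union of these exceptional sets has volume at most $\beta\omega$. This is possible with $\ln(1/\theta)\le\operatorname{poly}(d,\Delta,M)$.

Suppose that $z\in3\varrho B$ is not exceptional, $s>0$ and $F(z,s)=0$. The two largest of the numbers $|F_i(z)|s^i$ differ by a factor of at most $\Delta$. Hence, for some $i\ne j$,

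$$\left|\ln s-\frac{\ln\|F_i\|-\ln\|F_j\|}{j-i}\right|\le\ln(\Delta/\theta).$$

Thus $\ln s$ lies in a known union $J$ of intervals, of total length $\operatorname{poly}(d,\Delta,M)$.

*Step 2: the measure.* Consider diagonals whose entries are integer powers of two, are at most $\varrho$, and have product at least $\omega/\kappa$. There are at most $(M\operatorname{poly}(d))^d$ of them. A frame with a fixed diagonal has $k$ free entries.

For each such diagonal, and for $\xi_1,\dots,\xi_k\in17\varrho B$ and $u_1,\dots,u_k\in J$, consider the system

$$F(A(\xi_j),e^{u_j})=0,\qquad j=1,\dots,k,\tag{4}$$

in the free entries of $A$. By Bézout's theorem it has at most $\Delta^k$ nonsingular real solutions.

Define $\nu(\mathcal S)$ by counting the nonsingular solutions in $\mathcal S$, integrating over $(\xi,u)$ with Lebesgue measure, and summing over the diagonals. Property (a) follows.

*Step 3: regular points near an explained cap.* Let $A_0$ be the frame of a rounding for which $K$ is explained. Note that $K^+\subset3\varrho B$. Let $\Omega$ be the set of points $z\in K^+\setminus C$, outside the null set in the definition of $v$, at which

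$$\ln v(z)\in J,\qquad F=0,\qquad \partial_sF\ne0,\qquad \nabla_zF+(\partial_sF)\nabla v(z)=0.\tag{5}$$

Here $F$ and its derivatives are evaluated at $(z,v(z))$.

The third condition holds almost everywhere on the set where $F=0$, because $F$ is squarefree. So does the fourth, because the gradient of a $C^1$ function vanishes almost everywhere on its zero set. Therefore $\Omega$ omits volume at most $2\beta\operatorname{vol}K$ from $K^+\setminus C$.

From now on use the coordinates of $A_0$, so that $B\subset K\subset\varrho B$. For $\zeta\in\Omega$ define a linear functional on $\mathcal Y$ by

$$w_\zeta(Y)=\langle\nabla\ln v(\zeta),Y(\zeta)\rangle .$$

We claim that every $Y$ of norm $\sigma$ satisfies

$$\operatorname{vol}\{\zeta\in\Omega:|w_\zeta(Y)|\ge1\}\ge\beta\operatorname{vol}K.\tag{6}$$

The last component of $Y$ is constant. Replacing $Y$ by $-Y$ if necessary, assume that it is nonpositive. Let $\zeta\notin K$ and $\zeta-Y(\zeta)\in K$. Then $\zeta$ does not lie above the level of $K$, so $\zeta\notin C$. If $\zeta\in\Omega$, inequality (2) with $z'=\zeta-Y(\zeta)$ gives $w_\zeta(Y)\ge1$. Lemma 9 now proves (6).

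Any set of fewer than $k$ functionals vanishes on some $Y$ of norm $\sigma\le1$. By (6), $w_\zeta$ has distance at least $1$ from their span for a set of $\zeta$ of volume at least $\beta\operatorname{vol}B$. Choosing the points successively gives

$$\int_{\Omega^k}|\det(w_{\zeta_1},\dots,w_{\zeta_k})|\,d\zeta\ \ge\ (\beta\operatorname{vol}B)^k.\tag{7}$$

*Step 4: the area formula.* Choose a diagonal matrix $\Theta$ with entries in $(1/4,1/2]$ such that the diagonal of $A_0\circ\Theta$ consists of powers of two. Put

$$\mathcal S=\{A_0\circ(\Theta+Y):Y\in\mathcal Y,\ \|Y\|\le1/8\}.$$

These frames map $B$ into the cap. Their common diagonal is among those of Step 2, since $\omega\le(2\varrho)^d\det A_0$. Moreover, $(\Theta+Y)^{-1}\Omega\subset17\varrho B$.

Fix $\xi_1,\dots,\xi_k$ and put $\zeta_j=(\Theta+Y)(\xi_j)$. Consider the map

$$Y\longmapsto u=(\ln v(\zeta_1),\dots,\ln v(\zeta_k))$$

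on the set where $\|Y\|\le1/8$ and all $\zeta_j\in\Omega$. By (5), each point with nonzero Jacobian gives a nonsingular solution of (4) in $\mathcal S$, with $u\in J^k$. By the area formula, $\nu(\mathcal S)$ is at least the integral of the absolute Jacobian determinant over $Y$ and $\xi$.

The derivative of $u_j$ in direction $Y'$ is $w_{\zeta_j}(Y'\circ(\Theta+Y)^{-1})$. Composition on the right with $\Theta+Y$ is a linear automorphism of $\mathcal Y$ of norm at most $2$. The absolute Jacobian determinant is therefore at least $2^{-k}|\det(w_{\zeta_1},\dots,w_{\zeta_k})|$.

For fixed $Y$, substitute $\zeta_j$ for $\xi_j$. Using $\det\Theta\le1$ and (7), we get

$$\nu(\mathcal S)\ge\operatorname{vol}\{Y:\|Y\|\le1/8\}\cdot2^{-k}(\beta\operatorname{vol}B)^k\ge2^{-\operatorname{poly}(d)}.\qquad■$$

### 4.3 Searching the Frames

Every finite measure on $\mathbb R^r$ has a *centerpoint*: each closed halfspace containing this point has at least the fraction $1/(r+1)$ of the mass. We use centerpoints as query points, as in [1].

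*Proof of Proposition 6.*
Let $O=\operatorname{conv}\{\pm e_1,\dots,\pm e_d\}$. Call a frame $A=(c,T)$ feasible if $A(O)\subset C$. This condition is convex in $(c,T)$, and $2d$ calls either confirm it or give a strictly separating cut. The *level* $c_d+T_{dd}$ of the frame is the maximum of $z_d$ on $A(O)$.

Start with $\nu$ and examine a centerpoint $A$ of the remaining measure. It is a frame of determinant at least $\omega/\kappa$, because these frames form a closed convex set.

- If $A$ is infeasible, delete a closed halfspace that contains $A$ and no feasible frame.
- If $A$ is feasible, delete all frames whose level is at least that of $A$.

Each step deletes at least the fraction $1/(k+d+1)$ of the mass. After $\operatorname{poly}(d)\log(\Delta M)$ steps, the remaining mass is below the bound in Lemma 10(b), and we stop.

If no feasible frame was found, report failure. Otherwise let $\hat A$ be one of least level $\hat t$ among those found. Round the body

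$$K'=C_{\hat t}\cap\hat A(\kappa^3B)$$

and estimate its volume. Lemma 5 applies with $b=\operatorname{poly}(d)$, since $\hat A(O)\subset K'$. Report success if the estimate is at most $2.5\omega$, and failure otherwise.

On success, $\omega/\kappa^2\le\operatorname{vol}\hat A(O)\le\operatorname{vol}K'\le3\omega$. If $C_{\hat t}$ met the boundary of $\hat A(\kappa^3B)$, then $K'$ would contain a cone of volume at least $\kappa^3d^{-d}\det\hat A>3\omega$. Hence $K'=C_{\hat t}$, which proves (a).

Now suppose that $C_t$ is explained and has volume in $[\omega,2\omega]$. By Lemma 10, some frame with $A(B)\subset C_t$ was deleted. This frame is feasible, so it was deleted because of its level. Thus $\hat t\le t$ and $\operatorname{vol}K'\le2\omega$, and the test succeeds. ■

## 5 Semialgebraic Programs

### 5.1 Quantifier Elimination

Call a first-order formula over the reals *short* if it has a bounded number of quantifier blocks, $N^{O(1)}$ variables, and $N^{O(1)}$ integer polynomials of bounded degree. Let $\tau$ bound the bit length of its coefficients.

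By [2, Theorem 14.16], a short formula is equivalent to a quantifier-free formula with $2^{N^{O(1)}}$ polynomials of degree $2^{N^{O(1)}}$ and bit length $\tau2^{N^{O(1)}}$. We need two consequences.

**Lemma 11**

- (a) *Let a short formula define a subset of $\mathbb R$. Each nonzero boundary point of this set has absolute value in $[2^{-\tau'},2^{\tau'}]$, where $\tau'=\tau2^{N^{O(1)}}$.*
- (b) *Let a known short formula in $(a,z,s)$ define the graph of $v$ for some unknown real vector $a$. Then $v$ belongs to a known $(p,D)$-family with $p,\log D\le N^{O(1)}$.*

*Proof.*
Part (a) follows from Cauchy's bound on the roots of an integer polynomial.

For (b), eliminate the quantifiers. At the true $a$, multiply those resulting polynomials that do not vanish identically in $(z,s)$. The product vanishes on the graph of $v$. Otherwise all signs would be constant near some point of the graph, and the graph would have interior.

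Identical vanishing of a polynomial in $(z,s)$ is a single equation in $a$, namely that the sum of squares of its coefficients is zero. By the bound on the number of sign conditions [2, Chapter 7], only $2^{N^{O(1)}}$ different products occur as $a$ varies. They form the required family. ■

Gradients of convex functions are described by the subgradient inequality. The graphs of $\eta$ and $\psi$ are therefore defined by short formulas, with the coefficients of the quadratic system as parameters.

*Proof of Theorem 3.*
Let $\Lambda$ be the box, and put

$$C=\{(\lambda,y):\lambda\in\Lambda,\ \psi(\lambda)\le y\le2V\}.$$

This body lies between $\Lambda\times[V,2V]$ and $\Lambda\times[-V,2V]$.

If any of the linear inequalities $\lambda\in\Lambda$, $y\le2V$ is violated, let $v$ be the largest violation. Otherwise let $v=\max\{0,\psi(\lambda)-y\}$. Outside $C$ and a closed null set, $v$ is $C^1$ and agrees locally with a convex function that is nonpositive on $C$. Hence (2) holds.

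Apply Lemma 11(b) and Theorem 8 with $M=\lceil\log(3V/\varepsilon)\rceil$. The center of the final rounding gives an $\varepsilon$-minimizer. ■

### 5.2 Exact Dual Solutions

In the rest of this section, put $\varrho=2(m+1)^2$ and allow flat ellipsoids $c+TB$ in $\mathbb R^{m+1}$. Two compact convex sets *match at $t$* if their caps of level $t$ have a common rounding.

**Lemma 12** *Let $C,\tilde C\subset\mathbb R^{m+1}$ be compact convex sets defined by short formulas of bit length $\tau$. Let $t_{\min}$ be the minimum level of $C$. There is $\tau'=\tau2^{N^{O(1)}}$ with the following property. If the sets match at a level $t_0$ with $0<t_0-t_{\min}<2^{-\tau'}$, then they match at every $t\in[t_{\min},t_0]$.*

*Proof.*
The set of $s>0$ for which they match at $t_{\min}+s$ is defined by a short formula. By Lemma 11(a), it has no boundary point in $(0,2^{-\tau'})$. It contains $t_0-t_{\min}$, so it contains the whole interval. A convergent subsequence of the common roundings, as $s\downarrow0$, gives a match at $t_{\min}$. ■

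Suppose that $\tilde C$ is known and matches $C$ at $t$. The two caps then have the same affine hull. Let $\tilde E$ be a rounding of $\tilde C_t$. Comparing it with a common rounding gives

$$C_t\subset2\varrho^2\tilde E,\qquad \operatorname{vol}\tilde E\le\varrho^{m+1}\operatorname{vol}C_t,\tag{8}$$

with volumes taken in that hull.

Run Lemma 5(a) in the hull, starting from $E_0=8\varrho^3\tilde E$. After $\operatorname{poly}(m)$ calls it gives a rounding $E$ of $C_t$, and $\varrho E\subset4\varrho^3\tilde E$. The convex set defined by the received cuts meets $E_0$ only inside this smaller ellipsoid. Therefore

$$\{z\in\operatorname{aff}C_t:\ z_d\le t,\ z\text{ satisfies the received cuts}\}\subset4\varrho^3\tilde E.\tag{9}$$

*Proof of Theorem 2(a).*
By Lemma 11(a), we can choose integers $U$ and $V$ of bit length $L2^{N^{O(1)}}$, depending only on $N$ and $L$, with the following properties. Put $\Lambda=[0,U]^m$ and $Z=\Lambda\cap\operatorname{dom}\varphi$.

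- Some solution of $(D)$ lies in $[0,U-1]^m$.
- We have $\eta\le V$ and $\psi\ge-V$ on $\Lambda$.
- We have $\psi\le V$ on $(z+Z)/2$ for some $z\in Z$.

A finite bound in the last property exists because $Z$ is compact and $\psi|_Z$ is continuous on the relative interior of $Z$. Define

$$C^1=\{(\lambda,y):\lambda\in\Lambda,\ \eta(\lambda)\le y\le2V\},\qquad C^2=\{(\lambda,y):\lambda\in Z,\ \psi(\lambda)\le y\le2V\}.$$

Choose $M=L2^{N^{O(1)}}$ so large that $3V2^{-M}$ is below the threshold of Lemma 12 for all such sets.

*Phase 1.* Run Algorithm 7 on $C^1$, as in the proof of Theorem 3. It gives a level $t_0$ and a rounding of $C^1_{t_0}$.

There are finitely many programs with the given dimensions, size and bit length that satisfy Assumption 1. Choose one whose corresponding set $\tilde C^1$ has this same rounding at level $t_0$. The true program qualifies, so a choice exists.

By Lemma 12, the two sets match at all $t\in[0,t_0]$. Since $C^1_0=Z\times\{0\}$, we now know $S=\operatorname{aff}Z$ exactly. By (8), we also know an ellipsoid in $S$ that contains $Z$, with volume ratio $2^{\operatorname{poly}(m)}$.

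*Phase 2.* The set $C^2$ is a convex body in $S\times\mathbb R$. By the choice of $V$, we know an ellipsoid containing it with volume ratio $2^{\operatorname{poly}(m)}$. Define $v(\lambda,y)$ by the first applicable rule:

1. the largest violation of $\lambda\in\Lambda$, $y\le2V$, if there is one;
2. $\eta(\lambda)$, if this is positive;
3. $\max\{0,\psi(\lambda)-y\}$.

As before, this is a depth function, and at most one call evaluates it and supplies a cut. Lemma 11(b) applies, with a parametrization of $S$ included among the parameters.

Run Algorithm 7 and choose a known set $\tilde C^2$ as in Phase 1. It matches $C^2$ from the returned level down to $t_{\min}=-f^*$. The common rounding at $t_{\min}$ lies in the hyperplane $y=t_{\min}$. Thus $t_{\min}$ is also the minimum level of $\tilde C^2$, and $f^*$ is known.

Finally, use (8) and Lemma 5(a) to round $C^2_{t_{\min}}$ in its affine hull. The center is an exact solution of $(D)$.

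Since $\log M\le\log L+N^{O(1)}$, the number of calls is as claimed. Both phases succeed with probability at least $0.8$. ■

### 5.3 Recovering Primal Solutions

We aggregate cuts by linear programming duality, as in [13, Theorem 16] and [16]. This requires a primal meaning for the domain cuts of a nonlinear program.

**Lemma 13** *Let Assumption 1 hold, and let $\lambda^0\ge0$ with $\eta(\lambda^0)>0$. Let $(x^*,\mu^*)$ attain (1), and put*

$$r=\nabla f(x^*)+G(x^*)^\top\lambda^0+H(x^*)^\top\mu^*.$$

*Let $c$ be the domain cut at $\lambda^0$. Then, for $x\in X$, $s\ge0$ and $\lambda\ge0$,*

$$x-2sr\in X,\qquad \mathcal L(x-2sr,\lambda)\le\mathcal L(x,\lambda)-s\,c(\lambda).$$

*Proof.*
Put $\Phi_\mu=\mathcal L(\cdot,\lambda^0)+\langle\mu,h\rangle$. Let $r'=\nabla\Phi_\mu(x)$ for arbitrary $x$ and $\mu\ge0$.

For $0<\alpha<1$, the function $\Phi_{(1-\alpha)\mu^*+\alpha\mu}$ has an affine minorant of slope $(1-\alpha)r+\alpha r'$. By Ekeland's principle, it has gradients arbitrarily close to this slope. Hence $\|(1-\alpha)r+\alpha r'\|\ge\|r\|$. Letting $\alpha\downarrow0$ gives

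$$\langle r,\nabla\Phi_\mu(x)\rangle\ge\|r\|^2\qquad\text{for all }x\text{ and all }\mu\ge0.\tag{10}$$

Letting $\mu_j\to\infty$ shows that each $h_j$ is nonincreasing in direction $-r$. This proves the first assertion.

By (10) and convexity, $\Phi_{\mu^*}$ coincides with its tangent plane at $x^*$ along the ray $x^*-sr$. Its gradient on the ray is therefore $r$, so every point of the ray attains (1) together with $\mu^*$. By [13, Theorem 12], $\nabla\eta(\lambda^0)=2G(x^*-sr)r$ for all $s\ge0$. Thus each $g_i$ is affine on the ray. So is $f$, being a convex summand of $\Phi_{\mu^*}$.

A finite convex function that is affine on a ray has at most that slope on every parallel ray. Consequently,

$$\mathcal L(x-sr,\lambda)\le\mathcal L(x,\lambda)-s\,c_0(\lambda),\qquad c_0(\lambda)=\langle r,\nabla f(x^*)+G(x^*)^\top\lambda\rangle .$$

Taking $\mu=0$ in (10) gives $c_0(\lambda^0)\ge\|r\|^2$. Hence $c=\|r\|^2+2(c_0-c_0(\lambda^0))\le2c_0$. ■

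*Proof of Theorem 2(b).*
Apply (9) to $C^2$ at a level sufficiently close to $-f^*$ and above it. Every point of $(S\cap\Lambda)\times\mathbb R$ that satisfies the received cuts then has $y\ge-f^*-\varepsilon/2$.

Linear programming duality gives an affine function $\ell$ with $\ell\ge-f^*-\varepsilon/2$ on $S\cap\Lambda$. It is a convex combination of optimality cuts plus a nonnegative combination of domain cuts. By compactness, there is $\gamma>0$ such that $\ell\ge-f^*-\varepsilon$ at all points of $\Lambda$ within distance $\gamma$ of $S$.

Next apply (9) to $C^1$. Choose the level $t>0$ so small that $4\varrho^3\tilde E$ lies within distance $\gamma$ of $S\times\mathbb R$. This is possible because the known caps $\tilde C^1_t$ shrink to a subset of $S\times\{0\}$.

If $\lambda\in\Lambda$ satisfies all received domain cuts, then $(\lambda,0)$ belongs to the left side of (9). Hence $\ell(\lambda)\ge-f^*-\varepsilon$. By duality again, adding a nonnegative combination of domain cuts to $\ell$ gives a function $\ell'$ with $\ell'\ge-f^*-\varepsilon$ on all of $\Lambda$.

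Combine the minimizers behind the optimality cuts, and the directions $-2r$ behind the domain cuts, with the weights of $\ell'$. By convexity and Lemma 13, the result $x^\varepsilon$ lies in $X$ and satisfies $\mathcal L(x^\varepsilon,\cdot)\le-\ell'$ on $\Lambda$. Maximizing over $\Lambda$ gives

$$f(x^\varepsilon)+U\sum_i\max\{0,g_i(x^\varepsilon)\}\le f^*+\varepsilon .$$

A dual solution in $[0,U-1]^m$ gives

$$f^*\le f(x^\varepsilon)+(U-1)\sum_i\max\{0,g_i(x^\varepsilon)\}.$$

The required estimates follow. Each use of (9) costs $\operatorname{poly}(m)$ calls at any level, so the count does not depend on $\varepsilon$. ■

## 6 Limits of the Approach

For a compact convex set $W\subset\mathbb R^2$, consider the program

$$f(x)=\max_{w\in W}\bigl(\langle w,x\rangle-\tfrac12\|w\|^2\bigr),\qquad g(x)=-x_1,\qquad X=\mathbb R^2.\tag{11}$$

Here $\nabla f$ is the projection onto $W$, so $\eta(\lambda)=\operatorname{dist}((\lambda,0),W)^2$. If $(\lambda,0)\in W$, then $\varphi(\lambda)=-\lambda^2/2$, attained at $x=(\lambda,0)$. Otherwise $\varphi(\lambda)=-\infty$.

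Slater's condition holds. Hence Assumption 1 is satisfied whenever $W$ meets the nonnegative horizontal axis. Outside $\operatorname{dom}\varphi$, the oracle's answer is determined by $\lambda$ and the point of $W$ nearest to $(\lambda,0)$.

*Proof of Theorem 4(a).*
Let $R=100^{I+1}$ and $s\in\{100,100^2,\dots,100^I\}$. Define $u_s:[1,R]\to[0,1]$ by

$$u_s(x)=\frac1{R^2x}\quad(x\le s/4),\qquad u_s(s)=0,\qquad u_s(x)=\frac{x^2}{R^2}\quad(x\ge4s),$$

with linear interpolation on $[s/4,s]$ and $[s,4s]$. Apart from the factor $R^{-2}$, the successive slopes at the junctions are

$$-16/s^2,\qquad -16/(3s^2),\qquad 16s/3,\qquad 8s .$$

Thus $u_s$ is convex.

Take $W_s=\{(x,y):1\le x\le R,\ u_s(x)\le y\le1\}$ in (11). These programs form a fixed semialgebraic family in $(s,R)$. They therefore have bounded size and bit length $O(I)$. The only point of $\operatorname{dom}\varphi$ is $s$.

If $\lambda\le s/8$, the nearest point of $W_s$ has abscissa at most $\max\{\lambda,1\}+1<s/4$. It is then also the nearest point of the convex set obtained by using $1/(R^2x)$ on all of $[1,R]$. So it does not depend on $s$. The same argument applies for $\lambda\ge8s$, with $x^2/R^2$.

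The intervals $[s/8,8s]$ are disjoint, so each query has at most three possible answers. With its random choices fixed, a method making $q$ calls has at most $3^q$ outputs. For uniformly random $s$, its success probability is at most $3^q/I$. Hence $q=\Omega(\log I)$, and we may take $I$ proportional to $L$.

For the second bound, minimize $u_s$ itself with $V=1$ and $\varepsilon\le R^{-4}$. All $\varepsilon$-minimizers lie in $[s/4,4s]$, and each query again has at most three answers. We may take $I$ proportional to $\log(1/\varepsilon)$. ■

*Proof of Theorem 4(b).*
For $s\in(0,1)$, choose rational points $(x_j,y_j)\to(s,0)$ with $x_j\ne s$ and $y_j>0$. Require infinitely many $x_j$ on each side of $s$, and $y_j/|x_j-s|\to0$. Let $W$ be the convex hull of these points and $(s,0)$. In (11) we then have $\operatorname{dom}\varphi=\{s\}$.

The horizontal axis is the only supporting line of $W$ at $(s,0)$. For $\lambda\ne s$, the point of $W$ nearest to $(\lambda,0)$ therefore lies on a segment between two of the rational points. The answer is determined by $\lambda$ and this segment, and there are only countably many rational segments.

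Fix the method's random choices. All its queries, up to and including a first query in $\operatorname{dom}\varphi$, belong to a countable set that does not depend on $s$. A uniformly random $s$ almost surely avoids this set. Fubini's theorem gives the required program. ■

*Proof of Theorem 4(c).*
Query all nonnegative points whose coordinates are algebraic over the field generated by the function values received so far. Interleave these countable lists so that each listed point is eventually queried.

Let $\mathbb F$ be the field of real numbers algebraic over the field generated by all values ever received. Every nonnegative point of $\mathbb F^m$ is queried. At these points, $\eta$ and the finite values of $\psi$ lie in $\mathbb F$.

We first prove the following claim. Let $u$ be a continuous semialgebraic function on an open set defined over $\mathbb F$. If $u$ maps $\mathbb F$-points into $\mathbb F$, then $u$ is defined over $\mathbb F$.

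For a sufficiently large degree, the polynomials vanishing on the graph of $u$ form a nonzero vector space. By density and continuity, this space is given by linear equations over $\mathbb F$. It therefore contains a nonzero polynomial over $\mathbb F$. Take a cylindrical decomposition over $\mathbb F$ adapted to this polynomial and to the domain of $u$ [2, Chapter 5]. Above each open cell, $u$ is one of the root sections, by continuity. Its graph is the closure of these sections over its domain. This proves the claim.

Apply the claim to $\eta$ on the open orthant. By continuity, $\operatorname{dom}\varphi$ is defined over $\mathbb F$. Apply it next to $\psi$ on the relative interior of $\operatorname{dom}\varphi$, in affine coordinates over $\mathbb F$. A closed convex function is determined by its restriction to the relative interior of its domain. The solution set of $(D)$ is therefore defined over $\mathbb F$.

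This set is nonempty and $\mathbb F$ is real closed. By Tarski's transfer principle, it contains an $\mathbb F$-point, and that point is queried. ■
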